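\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\Nom}{\textsc{Nom}}
\newcommand{\Aug}{\textsc{Aug}}
\newcommand{\Equi}{\textsc{Equi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
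\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Sample Threshold for Exact Equivariance\\ in Augmented Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on augmented data preserves the space $\calE$ of equivariant layers. However, $\calE$ can be unstable, and stochastic training does not preserve it. We determine when $\calE$ is exponentially attracting, for finite groups and for smooth networks of any finite depth and width that fit their data. Generically, the answer depends only on whether the number of samples before augmentation reaches a threshold $n^*$. If it does, gradient flow and SGD with random augmentations, started near $\calE$, converge to exactly equivariant layers without any regularization. We prove that $n^*\le\dim\calE$ for every finite group. For scalar outputs and a generic equivariant teacher, augmented and equivariant training therefore become strictly stable at the same sample size. For activations such as GELU and softplus, we identify $n^*$ with an explicit invariant of the group action. The dependence on the group is strong. On one and the same network with $C$ channels, the threshold for cyclic shifts grows with both depth and input length, while the threshold for all permutations of a long input is exactly $C+1$.
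\end{abstract}

\section{Introduction}
Many learning tasks come with a known group $G$ of symmetries. One can build the symmetry into a neural network by restricting its layers to a space $\calE$ of equivariant maps. One can also leave the layers free in a larger space $\calL$ and train on transformed copies of the data. A basic question is whether the second strategy finds the weight sharing that the first one imposes.

\citet{source} made this question precise. They showed that, for compatible architectures, the two strategies have the same stationary points in $\calE$, and that $\calE$ is invariant under the augmented gradient flow. They also showed that stability for the augmented model implies stability for the equivariant one, and that the converse can fail. This leaves open whether $\calE$ actually attracts the augmented dynamics. The question matters because a single step with randomly drawn augmentations will in general leave $\calE$. In their experiments, the drift was slower for groups with a smaller space $\calE$. They named the role of the group and the stochastic setting as open problems.

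In this paper, we treat both problems for networks that fit their training data. We allow every finite group acting by permutations, any depth and width, and the usual smooth activations. Let $n$ be the number of samples \emph{before} augmentation. Our results are as follows.
\begin{enumerate}[(i)]
\item There is a sharp threshold $n^*$ (Theorem~\ref{th:dynamics}). Suppose that equivariant training from a generic $A^0\in\calE$ fits generic data. If $n\ge n^*$, augmented training from any point near $A^0$ converges to a point \emph{exactly} in $\calE$. This includes SGD with batch size one and a small constant learning rate. If $n<n^*$, then $\calE$ is not exponentially attracting. For group convolutions with scalar output, almost every nearby initialization then leads to a network that fits all augmented samples and is not invariant.
\item For every group, $n^*\le\dim\calE$. For scalar outputs and activations such as GELU and softplus, $n^*$ equals the number of layerwise rank-one arrays needed to generate $\calL/\calE$ as a representation of $G$ (Theorem~\ref{th:threshold}).
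\item For scalar labels given by a generic equivariant teacher, the converse of the stability theorem of \citet{source} holds. The teacher is strictly stable for either strategy exactly when $n\ge\dim\calE$. With neither strategy, $\dim\calL$ samples are needed (Theorem~\ref{th:stable}).
\item We compute $n^*$ for abelian groups, for group convolutions and for networks on large sets (Theorem~\ref{th:values}). For group convolutions it is governed by $\dim\calE$, in line with the observed drift. For sets it is the number of channels plus one, which can be arbitrarily small compared with $\dim\calE$.
\end{enumerate}
All results concern initializations near $\calE$. We make no claim about initializations far from it.

\subsection{Related work}
The description of augmentation as a group average goes back to \citet{cdl}. Augmentation is known to give equivariance for linear networks \citep{chenzhu,duan}, for means of infinite ensembles \citep{gerken,ensembles,misof}, and in the mean-field limit \citep{maass}. For a single finite nonlinear network, \citet{regularization} make $\calE$ attracting by adding a sufficiently strong penalty on the distance to $\calE$. \citet{huang} study SGD near a point of $\calE$ that is assumed to be a strict minimum of the augmented risk. We use no penalty, and we determine when such an assumption holds. \citet{shahverdi} show that identifiable networks which are equivariant on \emph{all} inputs can be made layerwise equivariant, whereas we only constrain the network on finitely many orbits. \citet{xie} study spurious minima of equivariant models and their escape after relaxation.

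Without augmentation, \citet{zhang} relate local recovery of a network to the rank of its Jacobian, and \citet{grohs} characterize full rank for tanh networks. Our difficulty is that augmented samples are not in general position. The number of orbits of \emph{generic} vectors needed to span a representation is a standard ratio of multiplicities; see for instance \citet{mixon}. Network gradients are not generic vectors, and Example~\ref{ex:compare} shows that this ratio can give the wrong answer. For linear readouts, \citet{farrell} showed that capacity on orbits is governed by the dimension of the invariant subspace.

Isolating one neuron through a complex singularity is an idea of \citet{fefferman}. Our local convergence lemma is of a standard type \citep{falconer,fehrman}, and we include a proof for completeness.

\section{Mathematical framework}
We work in the framework of \citet{source}, specialized to permutation representations and the square loss.

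\subsection{Networks and symmetries}
Let $G$ be a nontrivial finite group acting on finite sets of neurons $I_0,\dots,I_L$, where $L\ge2$. It then acts on $X_l=\R^{I_l}$ by permuting coordinates. Put $X=X_0$, $Y=X_L$ and $q=\dim Y$. For a vector $a$, write $\hat a=(a,1)$. The network with layers $A_l=(W_l\ \ \beta_l)$, $0\le l<L$, and entrywise activation $\sigma$ is
\[
a_0=x,\qquad z_{l+1}=A_l\hat a_l,\qquad a_l=\sigma(z_l)\quad(1\le l<L),\qquad \Phi_A(x)=z_L .
\]
Let $\calH$ be the Euclidean space of all arrays $A=(A_l)_l$. The group acts on $\calH$ by permuting rows and columns, leaving the bias column in place, and $\Phi_{gA}(gx)=g\Phi_A(x)$. The architecture is a $G$-invariant linear subspace $\calL\subseteq\calH$. It splits orthogonally as
\[
\calL=\calE\oplus\calN,\qquad \calE=\{A\in\calL : gA=A\text{ for all }g\in G\}.
\]
Thus $\calE$ consists of the equivariant layers, and $\calN$ of the directions that break the symmetry.

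For $c\in Y$, let $\gamma_A(x,c)\in\calH$ be the gradient of $\langle c,\Phi_A(x)\rangle$ with respect to $A\in\calH$. With $s_l=\sigma'(z_l)$, backpropagation gives
\begin{equation}\label{eq:backprop}
\gamma_A(x,c)=\big(b_{l+1}\hat a_l^{\,T}\big)_{0\le l<L},\qquad b_L=c,\qquad b_l=s_l\odot W_l^Tb_{l+1}.
\end{equation}
We write $\Gamma(A,a,s,c)$ for this expression, regarded as a polynomial in independent variables $A$, $a=(a_l)$, $s=(s_l)$ and $c$. It is a \emph{rank-one array}, meaning an array of the form $(u_lv_l^T)_l$. For $A\in\calE$, differentiating $\Phi_{gA}(gx)=g\Phi_A(x)$ yields $\gamma_A(gx,gc)=g\gamma_A(x,c)$.

\subsection{Training strategies}
Given inputs $\bx\in X^n$ and labels $\by\in Y^n$, let
\[
R(A)=\frac1{2n}\sum_{i=1}^n\|\Phi_A(x_i)-y_i\|^2,\qquad
R^\aug(A)=\frac1{2n|G|}\sum_{i=1}^n\sum_{g\in G}\|\Phi_A(gx_i)-gy_i\|^2 .
\]
We denote by \Nom, \Aug{} and \Equi{} the gradient flows of $R|_\calL$, $R^\aug|_\calL$ and $R|_\calE$. A stationary point is \emph{strictly stable} if the corresponding Hessian is positive definite. The function $R^\aug$ is $G$-invariant and agrees with $R$ on $\calE$. Hence \Aug{} coincides with \Equi{} when started in $\calE$ \citep{source}. We call $A$ \emph{interpolating} if $R^\aug(A)=0$.

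By \emph{SGD} we mean stochastic gradient descent on $R^\aug|_\calL$ with a constant learning rate and any fixed batch size. The pairs $(i,g)$ are drawn independently and uniformly.

\begin{definition}
Augmented training from $B\in\calL$ \emph{ends in} a set $\mathcal S$ if both of the following hold. First, \Aug{} from $B$ converges exponentially fast to a point of $\mathcal S$. Second, for every $\delta>0$ and all sufficiently small learning rates, SGD from $B$ converges exponentially fast to a point of $\mathcal S$ with probability at least $1-\delta$.
\end{definition}

\section{The dynamics of augmented training near $\calE$}
We make two assumptions throughout.

\begin{assumption}\label{ass:arch}
The space $\calL$ is spanned by the indicators of pairwise disjoint sets of matrix positions, called \emph{parameters}. Each parameter lies within one $W_l$ or one $\beta_l$, and $G$ permutes the parameters. Every column of $W_1,\dots,W_{L-1}$ meets a parameter.
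\end{assumption}

Then $\dim\calE$ is the number of orbits of parameters. We let $\kappa\le\dim\calE$ be the number of orbits with more than one element. The action is \emph{semifree} if every parameter is fixed by $G$ or has trivial stabilizer.

The \emph{channels} of a hidden layer $I_l$ are the blocks of the finest partition of $I_l$ into $G$-invariant sets such that the rows met by any one parameter of $W_{l-1}$ lie in one block. For a channel $O$, let $W_O$ and $\beta_O$ be the corresponding rows of $W_{l-1}$ and $\beta_{l-1}$. Multiplying $W_O$ by a scalar preserves $\calE$.

\begin{assumption}\label{ass:act}
One of the following holds.
\begin{enumerate}[(a)]
\item The activation is real analytic on $\R$, and the functions $z,\sigma(z),\sigma'(z)$ are algebraically independent. For some $A\in\calE$, each $W_O$ has linearly independent rows.
\item The activation is $\tanh$ or the SiLU $z/(1+e^{-z})$, and the row condition of (a) holds.
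\item The activation is the softplus $\log(1+e^z)$. For some $A\in\calE$, each $W_O$ has nonzero and pairwise non-parallel rows.
\end{enumerate}
\end{assumption}

Let us see what this covers. Softplus satisfies the condition on $\sigma$ in (a), by Lemma~\ref{lem:softplus} for a single neuron. So does the GELU $z\Psi(z)$, where $\Psi$ is the Gaussian distribution function. Indeed, $\C(z,\sigma,\sigma')=\C(z,\Psi',\Psi)$, the function $\Psi'$ is transcendental, and $\Psi$ is not elementary by Liouville's theorem.

In a fully connected network, the channels are the orbits of neurons. The row condition of (a) holds if each hidden orbit is a copy or a quotient of an orbit in the preceding layer, since one can then copy or pool. It also holds for a CNN under quarter turns, if the filter support is symmetric and contains its centre. Case (c) additionally allows lifting layers, from any faithful input representation to regular representations. A fully connected network is semifree if every neuron is fixed or has trivial stabilizer. This is the case when $\calE$ consists of group convolutions followed by an invariant head.

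\subsection{The threshold}
We say that vectors $v_i\in\calH$ \emph{generate} an invariant subspace if the orthogonal projections of the vectors $gv_i$, $g\in G$, span it. We use the same word after complexification. Generation means that one of finitely many minors is nonzero. In particular, it is an open condition.

At an interpolating point $A\in\calE$, the Hessian of the augmented risk is
\begin{equation}\label{eq:hessian}
(R^\aug)''(A)[V,V]=\frac1{n|G|}\sum_{i=1}^n\sum_{g\in G}\sum_{o\in I_L}\langle g\gamma_A(x_i,e_o),V\rangle^2 .
\end{equation}
Its kernel in $\calL$ is $G$-invariant, and is therefore the sum of its intersections with $\calE$ and $\calN$. The second intersection is trivial exactly when the gradients generate $\calN$.

\begin{definition}
A pair $(A,\bx)\in\calE\times X^n$ is \emph{rigid} if the vectors $\gamma_A(x_i,e_o)$, for $i\le n$ and $o\in I_L$, generate $\calN$. The \emph{threshold} $n^*$ is the least $n$ for which a rigid pair exists. We let $\nu$ be the least number of rank-one arrays that generate $\calN$.
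\end{definition}

The minors involved are analytic in $(A,\bx)$. So no pair is rigid if $n<n^*$, and almost every pair is rigid if $n\ge n^*$. The number $\nu$ depends only on the architecture and the group action. It involves neither the activation, the weights nor the data.

\begin{theorem}\label{th:threshold}
Under Assumptions \ref{ass:arch} and \ref{ass:act}, the following hold.
\begin{enumerate}
\item $\nu/q\le n^*\le\kappa\le\dim\calE$.
\item In case (a), $n^*\le\nu$. In particular, $n^*=\nu$ for scalar outputs.
\item If $n\ge\dim\calE$, the gradients at almost every pair $(A,\bx)$ generate all of $\calL$.
\end{enumerate}
\end{theorem}

The gradient \eqref{eq:backprop} is determined by the input, which may have far fewer coordinates than there are neurons. Nevertheless, we will see that the hidden activations behave like free variables as far as polynomial identities are concerned. The next lemma lets us establish this one channel at a time, without leaving $\calE$. In this subsection, \emph{closure} means Zariski closure in complex space. Recall that the closure of a product is the product of the closures.

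\begin{lemma}\label{lem:decouple}
Let $p:X\to\R^k$ and $a:X\to\R^d$ be maps such that the image of $(p,a)$ has closure $Z\times\C^d$. Let $F:\R^d\to\R^m$ be a real analytic map whose graph has closure $\C^d\times S$. Then, for all but countably many $\epsilon\in\R$, the image of
\[
x\mapsto\big(p(x),a(x),F(\epsilon a(x))\big)
\]
has closure $Z\times\C^d\times S$.
\end{lemma}

\begin{proof}
The image is contained in this product. Fix a degree bound. Choose polynomials $Q_1,\dots,Q_r$ whose restrictions to the product form a basis of the restrictions of all polynomials of at most that degree. Put
\[
\phi_j(\epsilon,x)=Q_j\big(p(x),a(x),F(\epsilon a(x))\big).
\]
It suffices to show that the functions $\phi_j(\epsilon,\cdot)$ are linearly independent for all but countably many $\epsilon$.

Consider the matrix $(\phi_j(\cdot,x))_{x,j}$ over the integral domain of complex-valued analytic functions of $\epsilon\in\R$. If some $r\times r$ minor is nonzero, it has countably many zeros and we are done. Otherwise, linear algebra over the fraction field gives analytic functions $\lambda_j$, not all zero, with $\sum_j\lambda_j(\epsilon)\phi_j(\epsilon,x)=0$ for all $\epsilon$ and $x$. For independent variables $p\in Z$ and $a\in\R^d$, define
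\[
\Theta(\epsilon,p,a)=\sum_j\lambda_j(\epsilon)\,Q_j\big(p,a,F(\epsilon a)\big).
\]
Each Taylor coefficient of $\Theta$ at $\epsilon=0$ is a \emph{polynomial} in $(p,a)$. It vanishes at all points $(p(x),a(x))$, and hence on $Z\times\C^d$. By analyticity in $\epsilon$, the function $\Theta$ vanishes on $\R\times Z\times\R^d$.

Now fix $\epsilon\ne0$ at which some $\lambda_j$ is nonzero. For each $p\in Z$, the polynomial $(a,f)\mapsto\sum_j\lambda_j(\epsilon)Q_j(p,a/\epsilon,f)$ vanishes on the graph of $F$, and hence on $\C^d\times S$. Thus $\sum_j\lambda_j(\epsilon)Q_j$ vanishes on the whole product. This contradicts the choice of the $Q_j$.
\end{proof}

Let $\calZ_A$ be the closure of the set of tuples $(a_0,\dots,a_{L-1},s_1,\dots,s_{L-1})$ produced by the inputs $x\in X$.

\begin{proposition}\label{prop:free}
For a dense set of $A\in\calE$, the following holds in the respective cases of Assumption~\ref{ass:act}.
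\begin{enumerate}[(a)]
\item $\calZ_A$ is the whole space.
\item $\calZ_A$ contains every tuple obtained from arbitrary complex vectors $a_0,h_1,\dots,h_{L-1}$ through $z_l=A_{l-1}\hat a_{l-1}$ and the entrywise formulas
\[
a_l=h_l,\ \ s_l=1-h_l^2\quad(\tanh),\qquad\quad a_l=z_lh_l,\ \ s_l=h_l+z_lh_l(1-h_l)\quad(\mathrm{SiLU}).
\]
\item $\calZ_A=\prod_{l<L}\C^{I_l}\times\prod_OS_O$, with one factor $S_O\subseteq\C^O$ per channel. The set $S_O$ contains $\sigma'(\beta_O)$. For each $k\in O$, it also contains a sequence whose $k$-th entry tends to infinity while the other entries stay bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
The row condition holds on an open dense subset of $\calE$. Start from any $A$ in this subset. In cases (a) and (c), associate with a channel $O$ the map
\[
F_O(a)=\big(\sigma(W_Oa+\beta_O),\sigma'(W_Oa+\beta_O)\big).
\]
In case (a), an affine change of coordinates turns its graph into the product of a real vector space and $|O|$ copies of the curve $(z,\sigma(z),\sigma'(z))$. Its closure is therefore the whole space. In case (c), its closure is $\C^{I_{l-1}}\times\C^O\times S_O$ with $S_O$ as stated, by Lemma~\ref{lem:softplus}. In case (b), let $F_O(a)=h(W_Oa+\beta_O)$, where $h$ is $\tanh$ or the logistic function. Since $h$ is transcendental, the closure of this graph is again the whole space.

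We go through the channels in order of depth, keeping a list of functions of $x$. Initially, the list consists of the coordinates of $a_0=x$. For a channel $O\subseteq I_l$, apply Lemma~\ref{lem:decouple} to $F_O$, with $a=a_{l-1}$ and with $p$ the remaining entries of the list. Replace $W_O$ by $\epsilon W_O$ for an admissible $\epsilon$ close to $1$, and append $F_O(\epsilon a_{l-1})$. This keeps $A$ in $\calE$ and changes no earlier entry. The conclusion of the lemma supplies its hypothesis for the next channel.

For SiLU, one more step is needed when a layer is complete. The list then contains $h_l=h(z_l)$, which we replace by $a_l=z_lh_l$. The entries of $z_l$ are nonzero affine functions of $a_{l-1}$. Hence this replacement preserves the field generated by the list, and with it algebraic independence. In case (b), we conclude that all entries of $a_0,h_1,\dots,h_{L-1}$ are algebraically independent. The tuple $(a,s)$ is the stated polynomial function of them.
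\end{proof}

Let $\calC_A$ be the closure of $\{\gamma_A(x,c):x\in X,\ c\in Y\}$. It contains $\Gamma(A,a,s,c)$ for all $(a,s)\in\calZ_A$ and all complex $c$, and it contains all limits of such arrays.

\begin{lemma}\label{lem:cone}
There is an $A\in\calE$ with the following properties.
\begin{enumerate}
\item For each $l<L$, each $k\in I_{l+1}$ and all $a$ in a dense subset of $\C^{I_l}$, the set $\calC_A$ contains an array that equals $e_k\hat a^T$ in layer $l$ and vanishes in all later layers.
\item In case (a), $\calC_A$ contains every rank-one array.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_j=\diag\sigma'(\beta_{j-1})$ in case (c), and let $D_j$ be the identity otherwise. Consider
\[
T_l=W_{L-1}D_{L-1}W_{L-2}\cdots D_{l+1}W_l,\qquad 1\le l<L .
\]
If all parameters equal $1$, no $T_l$ has a zero column, by Assumption~\ref{ass:arch}. By analyticity, the same is true on an open dense subset of $\calE$. Choose $A$ in this subset such that Proposition~\ref{prop:free} applies.

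\underline{Part 1:} Proposition~\ref{prop:free} allows us to prescribe $a_l=a$. For SiLU, we choose $a_0,\dots,a_l$ such that $z_1,\dots,z_l$ have no zero entries, and such that $z_{l+1,k}\ne0$ if $l<L-1$. This leaves a dense set of choices for $a$. If $l=L-1$, take $c=e_k$.

If $l<L-1$, there is a sequence in $\calZ_A$ along which
\begin{itemize}
\item $a_0,\dots,a_l$ and $s_1,\dots,s_l$ are constant;
\item $\tau:=s_{l+1,k}$ tends to infinity, and $s_{l+1}/\tau\to e_k$;
\item $\diag s_j=D_j$ for $j\ge l+2$, and $a_j/\tau\to0$ for $j\ge l+1$.
\end{itemize}
In cases (a) and (c), this follows from the product structure. In case (b), let $h_{l+1,k}\to\infty$ with the other entries fixed. For $j\ge l+2$, take $h_j=0$ for $\tanh$ and $h_j=1$ for SiLU. Then $\tau$ grows quadratically in $h_{l+1,k}$, while the $a_j$ grow at most linearly.

Choose $c$ with $(T_{l+1}^Tc)_k=1$. Since $b_{l+1}=s_{l+1}\odot T_{l+1}^Tc$, we have $b_{l+1}/\tau\to e_k$. The vectors $b_j/\tau$ with $j\le l$ converge, and the $b_j$ with $j\ge l+2$ are constant. Thus $\Gamma(A,a,s,c/\tau)$ converges to an array of the required form.

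\underline{Part 2:} No $W_l$ with $l\ge1$ has a zero column. By density and rescaling, it suffices to treat arrays $(u_lv_l^T)_l$ in which $v_l=\hat a_l$ for some $a_l$, and $W_l^Tu_l$ has no zero entry for $l\ge1$. Take $c=u_{L-1}$, and let $s_l$ be the entrywise quotient of $u_{l-1}$ by $W_l^Tu_l$. Then $b_{l+1}=u_l$ for all $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
A rigid pair provides $nq$ rank-one arrays that generate $\calN$, so $\nu\le qn^*$.

For the upper bounds, take $A$ from Lemma~\ref{lem:cone}. Suppose that $n$ elements of $\calC_A$ generate $\calN$, or $\calL$. Then some minor is not identically zero on $\calC_A^n$. It is therefore nonzero at some tuple of real gradients $\gamma_A(x_i,c_i)$, $i\le n$. So it suffices to find generators in $\calC_A$. Part 2 of the theorem now follows from part 2 of the lemma.

For each orbit of parameters, choose a position $(k,j)$ in one of its members. The projection of $e_ke_j^T$ onto $\calL$ is a positive multiple of the indicator of that parameter. Hence the matrices $e_ke_j^T$ chosen in layer $l$ generate the $l$-th layer of $\calL$. Those from orbits with more than one element generate the $l$-th layer of $\calN$.

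Both statements remain true when each $e_j$ is slightly perturbed and rescaled. We may thus replace $e_j$ by a vector $\hat a$ to which part 1 of Lemma~\ref{lem:cone} applies. We obtain one array in $\calC_A$ per orbit, and each vanishes after its own layer. By induction on the layer, these $\dim\calE$ arrays generate $\calL$, and $\kappa$ of them generate $\calN$. This proves part 1, and part 3 follows by analyticity.
\end{proof}

\subsection{Convergence to equivariant layers}
We can now state the main result on training. No teacher is assumed, and the labels need not have any structure.

\begin{theorem}\label{th:dynamics}
For almost every $\bx\in X^n$, almost every $\by\in Y^n$ and almost every $A^0\in\calE$, the following holds whenever \Equi{} converges from $A^0$ to an interpolating point $A^*$.
\begin{enumerate}
\item If $n\ge n^*$, then augmented training from every $B\in\calL$ close enough to $A^0$ ends in the set of interpolating points of $\calE$.
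\item If $n<n^*$, then $\calE$ is not exponentially attracting at $A^*$. That is, there are no $K,\mu>0$ such that all trajectories of \Aug{} starting near $A^*$ satisfy $\dist(B(t),\calE)\le Ke^{-\mu t}\dist(B(0),\calE)$.
\item If $n<n^*$, the output is scalar and the action is semifree, then augmented training from almost every $B\in\calL$ close enough to $A^0$ ends in the set of interpolating points whose network function is not invariant.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Part 1 includes $B=A^0$. In general SGD then leaves $\calE$ at its first step. It returns in the limit, with no remaining error and no decay of the learning rate.
\item The hypothesis on \Equi{} is compatible with any sample size. Suppose that $q=1$, that the last layer is fully connected, and that $I_{L-1}$ has at least $n$ orbits. By Proposition~\ref{prop:free}, the orbit sums of $a_{L-1}$ are linearly independent functions for some $A$. For almost every $\bx$, the last layer alone can then fit any labels. By Lemma~\ref{lem:local}, the hypothesis holds on a nonempty open set of $A^0$. Moreover, inserting wide layers into an invariant head, after its first layer, changes neither $\nu$ nor $\kappa$.
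\end{enumerate}
\end{remark}

The proof uses the following lemma, which is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Let $r=(r_1,\dots,r_m)$ be a smooth map on a Euclidean space, and let $f=\frac1{2m}\sum_\xi\|r_\xi\|^2$. Let $M\subseteq r^{-1}(0)$ be a smooth submanifold through $A^*$ with tangent space $\ker dr(A^*)$ at $A^*$. Suppose that the gradient flow of $f$ converges from $A^0$ to $A^*$. Then $A^0$ has a neighbourhood $U$ with the following properties.
\begin{enumerate}
\item The flow from each $B\in U$ converges exponentially fast to a point $\psi(B)\in M$, and $\psi:U\to M$ is a $C^1$ submersion.
\item For each $B\in U$, each $\delta>0$ and all small enough learning rates, SGD from $B$ converges exponentially fast to a point of $M$ within distance $\delta$ of $\psi(B)$, with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:dynamics}]
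The limit $A^*$ depends on the data, so we first show that it inherits generic properties. Fix $\bx$ and a null set $\mathcal B\subseteq\calE$. Let $E:\calE\to Y^n$ be the map $A\mapsto(\Phi_A(x_i))_i$, and let $M_\by=E^{-1}(\by)$. By Sard's theorem, almost every $\by$ is a regular value of $E$. Cover the regular points by countably many charts in which $E$ is a coordinate projection. By Fubini's theorem, $\mathcal B\cap M_\by$ is null in the manifold $M_\by$ for almost every $\by$. (In dimension zero, this means that it is empty.)

Now apply Lemma~\ref{lem:local} within $\calE$. The set of $A^0$ from which \Equi{} converges to $M_\by$ is open, and the limit map is a submersion on it. Preimages of null sets under submersions are null. Hence $A^*\notin\mathcal B$ for almost every $\by$ and almost every such $A^0$.

In what follows, $r(A)=(\Phi_A(gx_i)-gy_i)_{i,g}$ is the augmented residual on $\calL$.

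\underline{Part 1:} Let $\mathcal B$ be the set of $A$ for which $(A,\bx)$ is not rigid. It is null for almost every $\bx$. Since $A^*\notin\mathcal B$, the kernel of \eqref{eq:hessian} at $A^*$ lies in $\calE$. So $\ker dr(A^*)=\ker dE(A^*)$, which is the tangent space of $M_\by$. As \Aug{} and \Equi{} agree from $A^0$, we can apply Lemma~\ref{lem:local} in $\calL$ with $M=M_\by\subseteq\calE$.

\underline{Part 2:} No pair is rigid, so the Hessian \eqref{eq:hessian} at $A^*$ has a nonzero kernel vector $V\in\calN$. For fixed $t$, the trajectory from $A^*+\epsilon V$ satisfies $B(t)=A^*+\epsilon V+o(\epsilon)$. The estimate would thus imply $1\le Ke^{-\mu t}$ for all $t$.

\underline{Part 3:} Here $\dim\calN=\kappa(|G|-1)$. The orbit of a vector in $\calN$ sums to zero, so it spans at most $|G|-1$ dimensions. Together with Theorem~\ref{th:threshold}, this gives $n^*=\kappa$. It also shows that in a rigid pair with $\kappa$ samples, the spans of the projected orbits have dimension $|G|-1$ and form a direct sum. By analyticity, for $n<\kappa$ and almost every pair, the projected orbits span $n(|G|-1)$ dimensions.

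Let $\mathcal B$ consist of those $A$ for which this fails at $\bx$, and those which belong to no rigid pair of any size. This set is null for almost every $\bx$. At $A^*\notin\mathcal B$, the derivative $dr$ has rank $n+n(|G|-1)=n|G|$, so it is onto. Near $A^*$, the zeros of $r$ therefore form a manifold $M$ with
\[
\dim M=\dim\calL-n|G|=\dim M_\by+(\kappa-n)(|G|-1)>\dim M_\by .
\]
By Lemma~\ref{lem:local}, $\psi(B)\notin\calE$ for almost every $B$ near $A^0$.

It remains to show that $\Phi_A$ is not invariant if $A\notin\calE$ is close to $A^*$. Take a rigid pair $(A^*,\bx')$, and put $\Delta(A)=(\Phi_A(gx_i')-\Phi_A(x_i'))_{i,g}$. This map vanishes on $\calE$. Suppose that $d\Delta(A^*)V=0$ for some $V\in\calN$. Then $\langle g\gamma_{A^*}(x'_i,1),V\rangle$ does not depend on $g$. Its average over $G$ is zero, so rigidity gives $V=0$. By Taylor's formula, $\|\Delta(A)\|$ is bounded below by a positive multiple of $\dist(A,\calE)$ near $A^*$. This proves the claim for the flow. The claim for SGD follows because non-invariance is an open condition.
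\end{proof}

\subsection{Stability}
\citet{source} proved that strict stability passes from \Nom{} to \Aug{}, and from \Aug{} to \Equi. In the realizable case, we can say exactly when each of the three holds.

\begin{theorem}\label{th:stable}
For almost every $(A^*,\bx)\in\calE\times X^n$, the following holds for the labels $y_i=\Phi_{A^*}(x_i)$.
\begin{enumerate}
\item If $n\ge\dim\calE$, then $A^*$ is strictly stable for \Aug, and augmented training from every nearby point ends in $\{A^*\}$. After any small enough perturbation of the labels, \Aug{} still has a strictly stable point near $A^*$, and this point lies in $\calE$.
\item For scalar outputs,
\[
A^*\text{ is strictly stable for \Aug}\iff A^*\text{ is strictly stable for \Equi}\iff n\ge\dim\calE,
\]
whereas $A^*$ is strictly stable for \Nom{} if and only if $n\ge\dim\calL$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Part 1:} The Hessian \eqref{eq:hessian} is positive definite on $\calL$ by part 3 of Theorem~\ref{th:threshold}. Lemma~\ref{lem:local} applies with $M=\{A^*\}$. For perturbed labels, the implicit function theorem gives a stationary point of \Equi{} near $A^*$. It is stationary for \Aug, and its augmented Hessian is positive definite by continuity.

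\underline{Part 2:} The Hessian of $R$ at $A^*$ has rank at most $n$. So the stated bounds on $n$ are necessary for \Equi{} and \Nom. Strict stability for \Aug{} implies it for \Equi, by restriction to $\calE$. Together with part 1, this gives the equivalences.

Finally, by Theorem~\ref{th:threshold}, there is an $A\in\calE$ for which the projections of the vectors $\gamma_A(x,1)$, $x\in X$, span $\calL$. Some $\dim\calL$ of them form a basis. The claim for \Nom{} follows by analyticity.
\end{proof}

\section{The role of the symmetry group}
We now evaluate the threshold for the most common group actions. Fully connected networks are understood to have biases.

\begin{theorem}\label{th:values}
The threshold takes the following values.
\begin{enumerate}
\item \emph{(Semifree actions.)} If $q=1$ and the action is semifree, then $n^*=\kappa$. This is the number of parameters moved by $G$, divided by $|G|$.
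\item \emph{(Abelian groups.)} If $q=1$ and $G$ is abelian, then $n^*=\max_{\chi\ne1}m_\chi$. Here $\chi$ runs over the nontrivial characters of $G$, and $m_\chi$ is the number of orbits of parameters whose stabilizer lies in $\ker\chi$.
\item \emph{(Group convolutions with several outputs.)} Consider a fully connected network in case (a). Let $X_0$ be a sum of regular representations, and let each hidden layer be a sum of $C$ regular representations. Let $G$ act trivially on $Y$, with $q\le C$. Then $n^*=\lceil\kappa/q\rceil$. In the setting of Theorem~\ref{th:stable}, strict stability for \Aug{} and for \Equi{} are both equivalent to $nq\ge\dim\calE$.
\item \emph{(Sets.)} Consider a fully connected network in case (a), with $G=S_N$. Let $X_0=\dots=X_J=\R^N\otimes\R^C$, where $1\le J<L$. Let $G$ act trivially on all later layers, with $\dim X_{J+1}\le C$. If $N\ge9(J+1)C$, then $n^*=C+1$. For $n\le C$ and almost every initialization, \Aug{} and SGD stay at a positive distance from $\calE$ for all time.
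\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Part 1} was shown in the proof of Theorem~\ref{th:dynamics}.

\underline{Part 2:} The complexification of $\calN$ is the sum of the eigenspaces $\calN_\chi$, $\chi\ne1$, and $\dim\calN_\chi=m_\chi$. Vectors generate $\calN$ exactly when their projections span each $\calN_\chi$. This gives the lower bound. Conversely, a rigid pair exists by Theorem~\ref{th:threshold}. For each $\chi$, we can select $m_\chi$ of its samples whose gradients project to a basis of $\calN_\chi$. By analyticity, almost every pair with at least $m_\chi$ samples spans $\calN_\chi$. Now intersect over the finitely many $\chi$.

\underline{Part 3:} Put $m=\sum_{l=0}^{L-2}(|I_l|+1)$. Then $\kappa=Cm+Cq$ and $\dim\calE=\kappa+q$. The action is semifree, so counting dimensions as before gives $qn^*\ge\kappa$. Strict stability for \Equi{} requires $nq\ge\dim\calE$. It thus suffices to generate $\calN$ with $\lceil Cm/q\rceil+C$ samples, and $\calL$ with one more.

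By Proposition~\ref{prop:free} and openness of generation, we may use the arrays $\Gamma(A,a,s,c)$, with any $A\in\calE$ and a free choice of $(a,s)$ for each sample. Let $W_1,\dots,W_{L-2}$ be identities. Let $W_{L-1}$ sum over each channel and then apply a $q\times C$ matrix, any $q$ columns of which are independent. Then
\[
b_l=d_l\odot W_{L-1}^Tc,\qquad d_l=s_l\odot\dots\odot s_{L-1}\qquad(1\le l<L).
\]
Every tuple $(d_l)$ without zero entries occurs. By openness, we may therefore choose the $d_l$ arbitrarily. Write $e_{k,1}$ for the neuron of channel $k$ at the identity of $G$.

First take $C$ samples with all $d_l=0$ and with $a_{L-1}=e_{k,1}$, $k\le C$. They generate the last layer of $\calN$. One more such sample, with $a_{L-1}=0$, gives the last layer of $\calL$. From now on we work modulo the last layer.

For each channel index $k$ and each $l\le L-2$, create $|I_l|+1$ slots labelled $(k,l)$. Order the $Cm$ slots so that $k$ runs cyclically. Give $q$ consecutive slots to each new sample, and possibly fewer to the last one. The slots of one sample then have distinct indices $k$. For this sample, let $d_{l+1}$ be the sum of the $e_{k,1}$ over its slots $(k,l)$. By varying $c$, we obtain each matrix $e_{k,1}\hat a_l^T$ separately. Each label $(k,l)$ is served by $|I_l|+1$ different samples, whose vectors $\hat a_l$ form a basis when chosen generically. We thus obtain every matrix supported in the row $e_{k,1}$, and the group action supplies all other rows.

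\underline{Part 4:} The invariant vectors in $X_0\oplus\R$ form a space of dimension $C+1$. If $n\le C$, some nonzero invariant $v$ is orthogonal to all $\hat x_i$, and hence to their orbits. Take a nonzero $u\in X_1$ orthogonal to the invariant vectors. The array with first layer $uv^T$ and all other layers zero lies in $\calN$. By \eqref{eq:backprop}, it is orthogonal to the gradient of every augmented sample, at every point of $\calL$. So no pair is rigid, and the component of the weights in this direction never changes.

For the upper bound, we show that $\nu\le C+1$. We may use complex rank-one arrays, since the real ones are Zariski dense among them. Layers after $A_J$ do not contribute to $\calN$. Since $X_{J+1}$ is an equivariant quotient of $\R^N\otimes\R^C$, we may treat $A_J$ as having the same shape as $A_0,\dots,A_{J-1}$. Let $V\subset\C^N$ be the irreducible space of vectors with sum zero, and let $U=V\otimes\C^C$. Each of the $J+1$ layers is then
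\[
(U_0\oplus U)\otimes(U_1\oplus U),
\]
where $U_0$ and $U_1$ are trivial representations of dimensions $C$ and $C+1$. Choose spanning families $(\alpha_j)$ of $U_0$, $(\alpha'_j)$ of $U_1$ and $(p_j)$ of $\C^C$, each indexed by $j=1,\dots,C+1$.

For each $0\le l\le J$ and $1\le k\le C$, reserve three triples in $\{1,\dots,N\}$, all pairwise disjoint. Let $f_{lk},f'_{lk},f''_{lk}\in V$ equal $(1,\omega,\omega^2)$ on the respective triple and zero elsewhere, where $\omega=e^{2\pi i/3}$. The $j$-th array has $l$-th layer
\[
\Big(\alpha_j+\sum_k(f_{lk}+f''_{lk})\otimes e_k\Big)\otimes\Big(\alpha'_j+\sum_k\big(f'_{lk}\otimes e_k+f''_{lk}\otimes p_j\big)\Big).
\]
Consider the abelian subgroup of $S_N$ that rotates the triples independently. The vectors $f_{lk},f'_{lk},f''_{lk}$ are eigenvectors for it, with independent characters $\chi_{lk},\chi'_{lk},\chi''_{lk}$ of order three. When we expand the $j$-th array, each of the characters $\chi_{lk}$, $\chi'_{lk'}$, $\chi_{lk}\chi'_{lk'}$ and $(\chi''_{lk})^2$ belongs to exactly one term. So the span of the orbits contains the following elements, each supported in layer $l$:
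\[
(f_{lk}\otimes e_k)\otimes\alpha'_j,\quad \alpha_j\otimes(f'_{lk'}\otimes e_{k'}),\quad (f_{lk}\otimes e_k)\otimes(f'_{lk'}\otimes e_{k'}),\quad (f''_{lk}\otimes e_k)\otimes(f''_{lk}\otimes p_j).
\]
As $V$ is irreducible, the first two families generate $U\otimes U_1$ and $U_0\otimes U$. In the last family, linear combinations over $j$ replace $p_j$ by any $e_{k'}$. It remains to show that $f\otimes f'$ and $f''\otimes f''$ generate all nontrivial constituents of $V\otimes V$, where we have dropped the indices.

For $N\ge4$, the space $V\otimes V$ is the sum of four non-isomorphic irreducible representations. They are $\Lambda^2V$ and the three constituents $\C$, $V$ and $V_{(N-2,2)}$ of the symmetric square \citep[Exercise 4.19]{fulton}. View its elements as $N\times N$ matrices. Taking the diagonal is an equivariant map onto $\C^N=\C\oplus V$, so its kernel is $\Lambda^2V\oplus V_{(N-2,2)}$. The matrix $f\otimes f'$ lies in this kernel, and both its symmetric and its antisymmetric part are nonzero. It therefore generates the kernel. The diagonal of $f''\otimes f''$ is a nonzero element of $V$, which supplies the remaining constituent.
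\end{proof}

\begin{example}\label{ex:compare}
Take the network of part 4, with scalar output and $\dim X_{J+1}=C$. If we augment with cyclic shifts only, the action is semifree. Thus
\[
n^*(\Z_N)=JC(NC+1)+C^2,\qquad n^*(S_N)=C+1 .
\]
The second value is not predicted by either obvious count. The space $\calE$ has dimension at least $2JC^2$, which is too large. On the other hand, for large $N$ a single generic vector generates $\calN$. Indeed, the multiplicities in $\calN$ stay bounded as $N$ grows, while the dimensions of its irreducible constituents tend to infinity. The rank-one form of the gradients is what raises the threshold from $1$ to $C+1$.
\end{example}

\begin{example}
In the additional experiment of \citet{source}, translations, translations along one axis and quarter turns all act semifreely on the same fully connected network. For a smooth network of that shape with scalar output, part 1 gives $n^*/\dim\calL\approx\dim\calE/\dim\calL\approx1/|G|$. This is the ratio by which they found the drift to be ordered. Their experiment uses leaky ReLUs and the cross-entropy loss, so the agreement is only qualitative.
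\end{example}

\section{Conclusion}
We have determined when the equivariant layers attract augmented training exponentially, for smooth networks that fit their data. Generically, this is decided by a single integer $n^*$, which never exceeds the number of parameters of the equivariant model. From the threshold on, both gradient flow and SGD recover the weight sharing exactly. Below it, fitting every augmented sample does not force invariance, even arbitrarily close to $\calE$.

\subsection{Practical take-aways}
Our results say when it pays to initialize equivariantly and then train with augmentation. For a group convolutional structure, one should have about as many label entries as there are shared weights in the equivariant part of the network. For permutations of large sets, one more sample than there are channels is enough. If fewer than $n^*$ samples are available, even complete augmentation leaves symmetry-breaking directions without curvature. A constraint, or a penalty as in \citet{regularization}, can then be used to control them.

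\subsection{Future work}
Our theorems do not bound the size of the basin of attraction or the rate of convergence. Both may be poor when $n$ is close to $n^*$, and quantitative versions would be valuable. It also remains to treat minima with large residuals, piecewise linear activations, and continuous groups with steerable nonlinearities.

\appendix

\section{One softplus channel}
\begin{lemma}\label{lem:softplus}
Let $\sigma$ be the softplus. Let $z(a)=Wa+\beta$, where $W\in\R^{m\times d}$ has nonzero and pairwise non-parallel rows. Let $S$ be the Zariski closure of $\{\sigma'(z(a)):a\in\R^d\}$. Then the graph of $a\mapsto(\sigma(z(a)),\sigma'(z(a)))$ has Zariski closure $\C^d\times\C^m\times S$. For each $k$, the set $S$ contains a sequence whose $k$-th entry tends to infinity while the others stay bounded.
\end{lemma}

\begin{proof}
The complex hyperplanes on which some $z_k$ is an odd multiple of $\pi i$ form a locally finite family. Their complement $\Omega\subset\C^d$ is connected. On $\Omega$, the map $\sigma'(z)$ is holomorphic, and it takes values in $S$ by the identity theorem. Since the rows are not parallel, the hyperplane $z_k=\pi i$ contains a point that lies on no other hyperplane of the family. Approaching this point gives the required sequence.

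Let the polynomial $P$ vanish on the graph. We continue the identity $P(a,\sigma(z(a)),\sigma'(z(a)))=0$ analytically along loops in $\Omega$. A loop that circles the hyperplane $z_k=\pi i$ near the point just chosen adds $2\pi i$ to $\sigma(z_k)$, and changes no other entry. Hence
\[
P\big(a,\sigma(z(a))+2\pi i\,j,\sigma'(z(a))\big)=0\qquad\text{for all }j\in\Z^m .
\]
It follows that $P(a,\zeta,\sigma'(z(a)))=0$ for all $a\in\R^d$ and all $\zeta\in\C^m$.

Now let $a'$ be an independent variable. Multiplying $P(a',\zeta,\sigma'(z(a)))$ by a power of $\prod_k(1+e^{z_k(a)})$ gives a finite sum
\[
\sum_\lambda P_\lambda(a',\zeta)\,e^{\langle\lambda,a\rangle},
\]
with polynomials $P_\lambda$ and distinct $\lambda\in\R^d$. This sum vanishes for $a'=a$. Distinct exponentials are linearly independent over the polynomials, so all $P_\lambda$ are zero. Thus $P$ vanishes on $\C^d\times\C^m\times S$.
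\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Write a point near $A^*$ as $A'+V$, with $A'\in M$ and $V$ normal to $M$ at $A'$. By continuity, $\|dr(A')V\|$ is bounded below by a fixed positive multiple of $\|V\|$. By Taylor's formula, both $f$ and $\langle\nabla f,V\rangle$ are then comparable to $\|V\|^2$ at $A'+V$. Hence there are an open ball $\Omega$ around $A^*$ and constants $\mu,K>0$ such that all zeros of $r$ in $\Omega$ lie in $M$, and such that on $\Omega$
\begin{equation}\label{eq:pl}
\|\nabla f\|^2\ge2\mu f,\qquad \big\|\nabla\tfrac12\|r_\xi\|^2\big\|\le K\|r_\xi\| .
\end{equation}

\underline{Part 1:} While a trajectory $B(t)$ stays in $\Omega$, we have $f(B(t))\le e^{-2\mu t}f(B(0))$, and its speed is at most $K\sqrt{2f(B(t))}$. Trajectories starting close enough to $A^*$ therefore stay in a compact subset of $\Omega$. They converge to points $\psi(B)\in M$, with error $O(e^{-\mu t})$ uniformly in $B$.

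The derivative $\Xi(t)$ of the flow with respect to the initial point solves
\[
\dot\Xi=-\big(H+O(e^{-\mu t})\big)\Xi,\qquad H=f''(\psi(B)).
\]
The matrix $H$ is positive semidefinite. Its kernel is the tangent space of $M$, and its nonzero eigenvalues are bounded below uniformly in $B$. So $\Xi$ is uniformly bounded, and variation of constants gives
\[
\Xi(t)=e^{-(t-t_0)H}\,\Xi(t_0)+O(e^{-\mu t_0}),\qquad t\ge t_0 .
\]
For $t\ge2t_0$, the right-hand side differs from the projection of $\Xi(t_0)$ onto $\ker H$ by a term that tends to zero uniformly as $t_0\to\infty$. Thus $\Xi(t)$ converges uniformly, and $\psi$ is $C^1$. Since $\psi$ is the identity on $M$, it is a submersion near $A^*$. For large $T$, the time-$T$ flow map is a diffeomorphism from a neighbourhood $U$ of $A^0$ into this region. This proves part 1.

\underline{Part 2:} Let $B^k$ be the SGD iterates with learning rate $\eta$. First suppose that $B^0\in\Omega$, and let $\theta$ be the first time at which the iterates leave $\Omega$. In $\Omega$, the stochastic gradient has second moment at most $2K^2f$, by \eqref{eq:pl}. Let $\Lambda$ bound $\|f''\|$ on the ball of twice the radius. For small $\eta$ and $k<\theta$,
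\[
\mathbb E\big[f(B^{k+1})\mid B^0,\dots,B^k\big]\le(1-2\mu\eta+\Lambda K^2\eta^2)f(B^k)\le(1-\mu\eta)f(B^k).
\]
Hence $\mathbb E[f(B^k)\mathbf 1_{k<\theta}]\le(1-\mu\eta)^kf(B^0)$, and
\[
\mathbb E\sum_{k<\theta}\|B^{k+1}-B^k\|\le\eta K\sqrt{2f(B^0)}\sum_{k\ge0}(1-\mu\eta)^{k/2}\le\frac{2K}{\mu}\sqrt{2f(B^0)} .
\]
This bound does not depend on $\eta$. We may assume that the closed $\delta$-ball around $\psi(B)$ lies in $\Omega$. By Markov's inequality, there is a $\delta'>0$ such that SGD started within $\delta'$ of $\psi(B)$ never leaves this ball, with probability at least $1-\delta/2$.

The sum $\sum_k(1-\mu\eta)^{-k/2}f(B^k)\mathbf 1_{k<\theta}$ has finite expectation. So almost surely on $\{\theta=\infty\}$, the risk and the step lengths decay exponentially. The iterates then converge exponentially fast to a zero of $r$, which lies in $M$ if they have stayed in the $\delta$-ball.

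Finally, choose $T$ such that the flow from $B$ is within $\delta'/2$ of $\psi(B)$ at time $T$. Run SGD from $B$ for $\lfloor T/\eta\rfloor$ steps, stopped on leaving a compact neighbourhood of that trajectory. The accumulated noise is a martingale of variance $O(\eta)$. By Doob's and Gr\"onwall's inequalities, the iterates converge to the flow uniformly in probability as $\eta\to0$. For small $\eta$, they therefore arrive within $\delta'$ of $\psi(B)$ with probability at least $1-\delta/2$. The Markov property completes the proof. \qed

\end{document}
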